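# A Levenberg–Marquardt method with correction and the complexity of one-point iterations for monotone nonlinear equations

Claude

*Autonomous unpublished manuscript*

Fan and Yuan improve the regularized Newton step for monotone equations by a correction that needs no new function value, but they rely on a line search for global convergence. We ask whether a correction alone can give global convergence, and at what cost. For solvable monotone equations whose Jacobian is globally Lipschitz with a known constant $L$, we give a corrected Levenberg–Marquardt iteration whose step depends only on the current function value and Jacobian. It converges to a solution from every starting point, and does so quadratically if a local error bound holds at the limit. With one parameter set from the tolerance $\varepsilon$, it reaches residual $\varepsilon$ in $O(1+LR^2/\varepsilon)$ iterations, where $R$ is the initial distance to the solution set. We prove a matching lower bound for all orthogonally invariant iterations of this kind whose step size at a zero Jacobian is positive and varies by a bounded factor for residuals between $\varepsilon$ and $2\varepsilon$. The new step uses the transposed Jacobian. In contrast, the full-step regularized Newton method can cycle, with any fixed number of Fan–Yuan corrections and any positive regularization parameter depending only on the residual norm.

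**Keywords:** monotone nonlinear equations; correction step; Levenberg–Marquardt method; one-point iteration; worst-case complexity; local error bound

**AMS Subject Classification:** 65H10; 65K05; 90C30

## 1. Introduction

This paper concerns the system

$$F(x)=0, \tag{1}$$

where $F:\mathbb R^n\to\mathbb R^n$ has a Lipschitz continuous Jacobian $J$ and satisfies

$$\langle F(x)-F(y),x-y\rangle\ge0\quad\forall x,y\in\mathbb R^n. \tag{2}$$

The solution set $X^*$ is assumed nonempty. We use the 2-norm and write $F_k=F(x_k)$ and $J_k=J(x_k)$.

Fan and Yuan [5] proposed the step

$$-(J_k+\lambda_kI)^{-1}F_k-\lambda_k(J_k+\lambda_kI)^{-2}F_k,\qquad \lambda_k=\|F_k\|. \tag{3}$$

The first term is the regularized Newton step. The second is a correction, which makes up for the shortening caused by regularization without evaluating $F$ again. They proved local quadratic convergence under an error bound. When (3) does not reduce the residual enough, their global algorithm performs a line search along a Levenberg–Marquardt (LM) direction. Its accumulation points satisfy $J^{\mathrm T}F=0$, and they are shown to solve (1) when $J$ is positive definite.

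Could a suitable correction make this safeguard unnecessary, and lead to a solution even when $J$ is singular? The resulting method would have the form

$$x_{k+1}=x_k+s(F_k,J_k) \tag{4}$$

with a fixed map $s$. Following Traub [15], we call (4) a *one-point iteration*. It has no trial points and no memory. We also ask how fast such an iteration can be.

For convex minimization, the cubic Newton method [13] and the gradient-regularized Newton method [3,10] are globally convergent one-point iterations. Their analysis uses the objective function, which (1) lacks. Newton-type methods for general monotone equations evaluate $F$ at a second point for a projection or extragradient step [11,14,18], or store the previous linearization error [7]. The methods of [7,11] reach $\|F\|\le\varepsilon$ at their best iterate in $O(1/\varepsilon)$ iterations. With unrestricted memory, the optimal order is $(LR^2/\varepsilon)^{2/5}$ up to logarithms [8,17], where $L$ is the Lipschitz constant of $J$ and $R=\operatorname{dist}(x_0,X^*)$.

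We correct the LM step instead of the regularized Newton step. Put

$$d=-J^{\mathrm T}(JJ^{\mathrm T}+\lambda^2I)^{-1}F,\qquad \tilde d=-\lambda(JJ^{\mathrm T}+\lambda^2I)^{-1}F. \tag{5}$$

Here $d$ is the LM step with parameter $\lambda^2$. The correction $\tilde d$ comes from the same linear system, and it vanishes only when $F=0$. Since

$$(J+\lambda I)^{-1}=(J^{\mathrm T}+\lambda I)\big(JJ^{\mathrm T}+\lambda(J+J^{\mathrm T})+\lambda^2I\big)^{-1},$$

the sum $d+\tilde d$ is the regularized Newton step with the term $\lambda(J+J^{\mathrm T})$ deleted.

For large $\lambda$, this sum resembles consensus optimization [9], which combines $-F$ and $-J^{\mathrm T}F$. The global rates for that method in [1,2] require nondegeneracy, such as a lower bound on the singular values of $J$. We need neither a lower nor an upper bound on them.

When $L$ is known, we obtain from (5) a one-point iteration that converges to a solution and needs $O(1+LR^2/\varepsilon)$ evaluations. It thus attains the order of [7,11] at its last iterate, without their additional information. Under a condition on the step at $J=0$ (Assumption 4.1 with bounded $\kappa$), we show that no one-point iteration has a better order. For this class, the lack of memory raises the optimal exponent from $2/5$ to exactly $1$. We know of no earlier version of either bound for one-point iterations. The nearest analogue of the lower bound is the result of Golowich et al. [6] for stationary first-order methods.

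Section 2 states the algorithm. Section 3 proves its global convergence, complexity and quadratic convergence. Section 4 proves the lower bound and shows that corrections of type (3) cannot replace the safeguard. Section 5 contains final remarks.

## 2. A Levenberg–Marquardt algorithm with correction

**Assumption 2.1**

(a) *$F$ is continuously differentiable, satisfies (2), and has a zero.*

(b) *A constant $L>0$ is known such that $\|J(y)-J(x)\|\le L\|y-x\|$ for all $x,y\in\mathbb R^n$.*

This assumption holds throughout Sections 2 and 3. By (a), $J(x)$ is positive semidefinite, though not necessarily symmetric. Hence $\|(I+tJ(x)^{\mathrm T})^{-1}\|\le1$ for $t\ge0$. By (b),

$$\|F(y)-F(x)-J(x)(y-x)\|\le\tfrac L2\|y-x\|^2. \tag{6}$$

Fix $x$ with $F=F(x)\ne0$, and let $J=J(x)$ and $\lambda>0$. The vectors (5) and the linearized residual $v=F+Jd$ satisfy

$$v=-\lambda\tilde d,\qquad J^{\mathrm T}v=-\lambda^2d. \tag{7}$$

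We measure the step by

$$r=r(x,\lambda)=\big(\|\tilde d\|^2+\tfrac12\|d\|^2\big)^{1/2}. \tag{8}$$

Because $d$ minimizes $\|F+Ju\|^2+\lambda^2\|u\|^2$ over $u$, we have

$$\lambda^2r^2=\|v\|^2+\tfrac12\lambda^2\|d\|^2\le\|F+Ju\|^2+\lambda^2\|u\|^2\quad\forall u\in\mathbb R^n. \tag{9}$$

Given a reference length $\Delta>0$, we determine $\lambda$ from the scalar equation

$$\lambda=\psi(r(x,\lambda)),\qquad \psi(r)=20Lr\big(1+\ln^2(r/\Delta)\big). \tag{10}$$

As with the implicit parameters in [12,13], solving it requires no further evaluation of $F$ or $J$. With $l=\ln(r/\Delta)$, we have $\psi'=20L(1+l)^2$ and $(\psi/r^2)'=-20L(1-l)^2/r^2$. Thus $\psi$ is strictly increasing and $\psi(r)/r^2$ is decreasing. Moreover,

$$\psi(r)\ge20Lr,\qquad \int_0^\infty\frac{dr}{\psi(r)}=\frac{\pi}{20L}. \tag{11}$$

The logarithm in (10) makes this integral finite, which will keep the iterates bounded.

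**Lemma 2.2** *Equation (10) has exactly one root $\lambda>0$. At this root,*

$$r\le\sqrt2\operatorname{dist}(x,X^*),\qquad \|F(x+d)\|\le\|v\|+Lr^2\le2\lambda r. \tag{12}$$

*Proof* Let $\sigma_i^2$ be the eigenvalues of $JJ^{\mathrm T}$, and let $f_i$ be the coordinates of $F$ in an orthonormal eigenbasis. Then

$$r^2=\sum_i f_i^2\,\frac{\lambda^2+\sigma_i^2/2}{(\lambda^2+\sigma_i^2)^2},\qquad \frac{\partial (r^2)}{\partial(\lambda^2)}=-\sum_i\frac{f_i^2\lambda^2}{(\lambda^2+\sigma_i^2)^3}<0.$$

So $\lambda-\psi(r(x,\lambda))$ is continuous and strictly increasing. It is negative for small $\lambda$ and positive for large $\lambda$, which proves the first claim.

Let $\bar x$ be a nearest solution and $\rho=\|\bar x-x\|$. Taking $u=\bar x-x$ in (9) and using (6) gives $r^2\le\rho^2+L^2\rho^4/(4\lambda^2)$. If $r>\rho$, then $\lambda\ge20L\rho$, so $r^2\le2\rho^2$. The remaining inequalities follow from (6), (11), $\|d\|^2\le2r^2$ and $\|v\|\le\lambda r$. ∎

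**Algorithm 1**

*Step 1.* Choose $x_0\in\mathbb R^n$, $\Delta>0$ and $\varepsilon\ge0$. Set $k=0$.

*Step 2.* If $F_k=0$, stop. Otherwise solve (10) at $x_k$ for $\lambda_k$, and compute $d_k,\tilde d_k,r_k$ from (5) and (8). Set $y_k=x_k+d_k$.

*Step 3.* If $\lambda_kr_k\le\varepsilon/2$, set $x_{k+1}=y_k$ and stop.

*Step 4.* Set

$$x_{k+1}=\begin{cases}y_k+\tilde d_k,&\text{if }\|\tilde d_k\|\ge\|d_k\|,\\ y_k,&\text{otherwise.}\end{cases}$$

Increase $k$ by one and return to Step 2.

The algorithm never uses $F$ at any point other than the $x_k$, and it has the form (4).

## 3. Convergence analysis of the algorithm

### 3.1 Global convergence and complexity

Write $v_k=F_k+J_kd_k$ and

$$\omega_k=\lambda_kr_k=r_k\psi(r_k),\qquad \eta_k=\frac{Lr_k}{\lambda_k}\le\frac1{20},\qquad \delta_k=1-\frac{\omega_{k+1}^2}{\omega_k^2}.$$

The number $\omega_k$ will take the place of a merit function.

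In the next three lemmas, $k$ is an index for which $r_k$ and $r_{k+1}$ are defined. It is convenient to replace $F(x)$ by $F(r_kx)/\omega_k$. This divides lengths by $r_k$, and Jacobians and regularization parameters by $\lambda_k$. In these *scaled variables*, $\lambda_k=r_k=1$ and the Lipschitz constant is $\eta=\eta_k$. We then write $v,d,\delta$ for $v_k,d_k,\delta_k$, and $F_+,J_+$ for $F_{k+1},J_{k+1}$. Thus

$$\|v\|^2+\tfrac12\|d\|^2=1,\qquad \tilde d_k=-v.$$

The first lemma uses monotonicity to link two consecutive linearizations.

**Lemma 3.1** *Suppose the correction is used at iteration $k$. In scaled variables, every $w\in\mathbb R^n$ satisfies*

$$\Gamma(w):=\langle F_+-v+J_+(v-w),w\rangle\le\tfrac\eta2\|w\|\big(\|d\|^2+\|w-v\|^2\big). \tag{13}$$

*Proof* Let $z=y_k-w=x_{k+1}+(v-w)$. By (2), $\langle F(z)-F(y_k),w\rangle\le0$. By (6),

$$\|F(z)-F_+-J_+(v-w)\|\le\tfrac\eta2\|w-v\|^2,\qquad \|F(y_k)-v\|\le\tfrac\eta2\|d\|^2.$$

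These three inequalities give (13). ∎

**Lemma 3.2** *We have $\lambda_{k+1}\le\lambda_k$, $r_{k+1}\le r_k$ and $\delta_k\ge0$. If the correction is omitted at iteration $k$, then $\delta_k>1/5$. If it is used, then in scaled variables*

$$\|d\|^2+\|v_{k+1}-v\|^2+\lambda_{k+1}^2\|d_{k+1}\|^2\le10\delta,\qquad \Gamma(v_{k+1})\ge-\delta/2. \tag{14}$$

*Proof* The first three inequalities are equivalent, because $\psi(r)$ and $r\psi(r)$ are strictly increasing. We work in scaled variables.

If the correction is omitted, then $\|v\|<\|d\|$, so $\|v\|^2<2/3$. By (9) with $u=0$ and (12),

$$\omega_{k+1}\le\|F(y_k)\|\le\sqrt{2/3}+\eta<0.87.$$

Hence $\delta>1/5$.

Now suppose the correction is used. For any $\mu\in(0,1]$, let $d_+$ and $v_+$ be the LM step and linearized residual at $x_{k+1}$ with $\lambda=\mu$. Put

$$e=v_+-v,\quad b=\mu d_+,\quad \omega_+^2=\|v_+\|^2+\tfrac12\|b\|^2,\quad E=\|d\|^2+\|e\|^2+\|b\|^2.$$

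From $F_+=v_+-J_+d_+$ and (7), we get $\Gamma(v_+)=\langle e,v_+\rangle+\|b\|^2+\mu\langle e,b\rangle$. Therefore

$$2\Gamma(v_+)=\omega_+^2-1+\tfrac12\|d\|^2+\|e\|^2+\tfrac32\|b\|^2+2\mu\langle e,b\rangle\ge\omega_+^2-1+\tfrac15E, \tag{15}$$

where we used $2|\langle e,b\rangle|\le\frac45\|e\|^2+\frac54\|b\|^2$.

Since $y_k=x_{k+1}+v$, two applications of (6) give

$$\|F_++J_+v\|\le\|v\|+\tfrac\eta2(\|d\|^2+\|v\|^2)\le1+\eta.$$

Taking $u=v$ in (9) at $x_{k+1}$ yields $\|v_+\|^2\le(1+\eta)^2+1\le4$. So (13) gives $2\Gamma(v_+)\le2\eta E\le E/10$, and (15) implies

$$\omega_+^2\le1-E/10. \tag{16}$$

For $\mu=1$, this gives $r(x_{k+1},\lambda_k)\le r_k$ in the original variables. The increasing function $\lambda-\psi(r(x_{k+1},\lambda))$ is therefore nonnegative at $\lambda_k$, and so $\lambda_{k+1}\le\lambda_k$. We may now take $\mu$ to be the scaled value of $\lambda_{k+1}$. Then (15) and (16) give (14). ∎

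Next we show that any growth in the distance to a solution is controlled by the decrease of $\omega_k$.

**Lemma 3.3** *Let $x^*\in X^*$, $R_k=\|y_k-x^*\|$ and $D_k=R_k+3r_k$. Then*

$$R_{k+1}^2\le R_k^2-\tfrac15r_k^2+1800\,\delta_kD_k(r_k+\eta_kD_k). \tag{17}$$

*Proof* Use scaled variables and write $D=D_k\ge3$. Since $\|y_{k+1}-y_k\|\le1+\sqrt2$, we have $R_{k+1}\le D$. If $\delta\ge1/100$, then $R_{k+1}^2-R_k^2\le6D-9\le600\delta D-9$, and (17) holds.

Suppose $\delta<1/100$. By Lemma 3.2, the correction is used. We keep the notation of the preceding proof, with $\mu=\lambda_{k+1}$. As $r_{k+1}\le1$, we have $1\ge\mu^2\ge\omega_+^2=1-\delta$. Set

$$\xi=e+d_+,\qquad p=y_k-y_{k+1}=v-d_+=v_+-\xi,\qquad X=y_{k+1}-x^*.$$

By (14), $\|e\|^2+\|d_+\|^2\le10.2\,\delta$ and $\|v\|^2\ge0.95$. Consequently

$$\|d_+\|\le0.32,\qquad \|\xi\|^2\le21\delta,\qquad 0.65\le\|p\|\le2. \tag{18}$$

Since

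$$R_{k+1}^2=R_k^2-\|p\|^2-2\langle p,X\rangle, \tag{19}$$

we need a lower bound for $\langle p,X\rangle$. Define

$$m=100(1+\eta D),\qquad Z=(I+J_+^{\mathrm T}/m)^{-1}X,\qquad u=X-Z.$$

Then $\|Z\|\le D$ and $J_+^{\mathrm T}Z=mu$.

We first estimate $\langle v_+,Z\rangle$. We have $x^*+Z=x_{k+1}+d_+-u$. By (6), $F(x^*+Z)$ differs from $v_+-J_+u$ by at most $\eta(\|d_+\|^2+\|u\|^2)$. As $\langle F(x^*+Z),Z\rangle\ge0$, it follows that

$$\langle v_+,Z\rangle\ge(m-\eta D)\|u\|^2-\eta D\|d_+\|^2\ge\tfrac m2\|u\|^2-\delta D. \tag{20}$$

We next estimate $\langle\xi,Z\rangle$. The function $\Gamma$ is quadratic, and (7) gives

$$\nabla\Gamma(v_+)=F_+-v-J_+e-J_+^{\mathrm T}v_+=\xi-J_+\xi-(1-\mu^2)d_+.$$

With $t=1/(mD)$ and $w=v_++tZ$, we therefore have

$$\frac{\Gamma(w)-\Gamma(v_+)}t=\langle\xi,Z\rangle-m\langle\xi,u\rangle-(1-\mu^2)\langle d_+,Z\rangle-tm\langle Z,u\rangle.$$

Here $\|tZ\|\le1/m$ and $\|w\|\le2$. By (13) and (14),

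$$\Gamma(w)\le\eta\big(\|d\|^2+2\|e\|^2+2/m^2\big)\le\delta+2\eta/m^2.$$

Together with $\Gamma(v_+)\ge-\delta/2$, this yields

$$\langle\xi,Z\rangle\le\tfrac32\delta mD+\frac{2\eta D}m+\delta D+(1+m\|\xi\|)\|u\|. \tag{21}$$

Now $\langle p,X\rangle=\langle v_+,Z\rangle-\langle\xi,Z\rangle+\langle p,u\rangle$. Using (18), (20) and (21), and then minimizing over $\|u\|$, we obtain

$$\begin{aligned}
\langle p,X\rangle&\ge\tfrac m2\|u\|^2-(3+m\|\xi\|)\|u\|-\tfrac32\delta mD-2\delta D-\frac{2\eta D}m\\
&\ge-\frac{9+2\eta D}m-\delta\big(21m+\tfrac32mD+2D\big)\\
&\ge-0.09-9\delta mD.
\end{aligned}$$

Substitution in (19) gives $R_{k+1}^2\le R_k^2-\frac15+18\delta mD$, which is (17) in scaled variables. ∎

**Theorem 3.4** *Suppose Assumption 2.1 holds, and let $R=\operatorname{dist}(x_0,X^*)$. There is an absolute constant $C$ such that $kr_k^2\le CR^2$ whenever $r_k$ is defined. Moreover:*

(a) *If $\varepsilon=0$, then for every $\Delta>0$ either Algorithm 1 stops at a solution, or $\{x_k\}$ converges to a solution and $\|F(y_k)\|=O(k^{-1}\ln^2k)$.*

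(b) *If $\varepsilon>0$ and $\Delta=\sqrt{\varepsilon/(40L)}$, then Algorithm 1 stops at a point with $\|F\|\le\varepsilon$ after evaluating $F$ and $J$ at no more than $2+40CLR^2/\varepsilon$ points.*

*Proof* Since $r_{k+1}\le r_k$ and $\psi(r)/r^2$ is decreasing, $\omega_{k+1}/\omega_k\ge(r_{k+1}/r_k)^3$. Hence $\delta_k\le6(r_k-r_{k+1})/r_k$. By (11),

$$\sum_k\delta_kr_k\le6r_0,\qquad \sum_k\delta_k\eta_k\le6L\sum_k\frac{r_k-r_{k+1}}{\psi(r_k)}\le6L\int_0^\infty\frac{dr}{\psi(r)}<1.$$

Fix $x^*\in X^*$, and put $B_k=R_k^2+r_0^2$ and $a_k=18000\,\delta_k(r_k/r_0+\eta_k)$. Then $\sum a_k$ is bounded by an absolute constant. Since $D_k^2\le10B_k$ and $r_0D_k\le10B_k$, Lemma 3.3 gives

$$B_{k+1}\le(1+a_k)B_k-\tfrac15r_k^2. \tag{22}$$

By induction,

$$B_k+\tfrac15\sum_{j<k}r_j^2\le B_0\exp\Big(\sum_ja_j\Big).$$

If $x^*$ is a solution nearest to $x_0$, then (12) gives $r_0\le\sqrt2R$ and $R_0\le R+\sqrt2r_0\le3R$. Thus $B_0\le11R^2$. As $\{r_k\}$ is nonincreasing, $kr_k^2\le CR^2$ follows.

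For (a), suppose the algorithm does not stop. The rate follows from $\|F(y_k)\|\le2r_k\psi(r_k)$. The sequence $\{y_k\}$ is bounded, so it has an accumulation point, and this point is a solution. Take it as $x^*$ in (22). Then $B_k/\prod_{j<k}(1+a_j)$ is nonincreasing, so $R_k$ converges, and its limit must be zero. Since $d_k\to0$, also $x_k\to x^*$.

For (b), note that $\Delta\psi(\Delta)=\varepsilon/2$. Iteration $k$ reaches Step 4 only if $r_k>\Delta$, which requires $k<40CLR^2/\varepsilon$. If the algorithm stops in Step 3, then $\|F(y_k)\|\le\varepsilon$ by (12). ∎

### 3.2 Quadratic convergence

We use the local error bound condition familiar from the LM method [4,16].

**Theorem 3.5** *Suppose Assumption 2.1 holds, and Algorithm 1 with $\varepsilon=0$ generates an infinite sequence with limit $x^*$. Suppose that, for some $c_1>0$, $\|F(x)\|\ge c_1\operatorname{dist}(x,X^*)$ near $x^*$. Then $\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^2)$.*

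*Proof* All estimates below are for large $k$. We have $r_k\to0$ and $\lambda_k^2=\psi(r_k)^2=o(r_k)$. Let $\bar y_k$ be a solution nearest to $y_k$. By (12),

$$\|y_k-\bar y_k\|\le c_1^{-1}(\|v_k\|+Lr_k^2)\le2c_1^{-1}\lambda_kr_k\le r_k. \tag{23}$$

Thus $\|\bar y_k-x_k\|\le(1+\sqrt2)r_k$. By (6),

$$\|v_k-J_k(y_k-\bar y_k)\|=\|F_k+J_k(\bar y_k-x_k)\|\le3Lr_k^2.$$

Taking the inner product with $v_k$ and using (7) and (23), we find

$$\|v_k\|^2\le3Lr_k^2\|v_k\|+\sqrt2c_1^{-1}\lambda_k^2r_k(\|v_k\|+Lr_k^2)\le4Lr_k^2\|v_k\|+L^2r_k^4.$$

Hence $\|v_k\|\le5Lr_k^2$ and $\|\tilde d_k\|\le5\eta_kr_k\le r_k/4$. By (8), $\|d_k\|>\|\tilde d_k\|$, so $x_{k+1}=y_k$. Now (12) and (23) give $r_{k+1}\le9c_1^{-1}Lr_k^2\le r_k/2$. Therefore

$$\|x_{k+1}-x^*\|\le\sqrt2\sum_{j>k}r_j\le3r_{k+1}\le54c_1^{-1}L\|x_k-x^*\|^2.\qquad∎$$

## 4. Limits of one-point iterations

The examples in this section lie in $\mathbb R^2$, which we identify with $\mathbb C$.

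### 4.1 A matching lower bound

Fix $L,R,\varepsilon>0$. The map $s$ in (4) may depend on all three, and we restrict it only at $J=0$. Suppose $s$ is orthogonally invariant, that is, $s(QF,QJQ^{\mathrm T})=Qs(F,J)$ for every orthogonal $Q$. Then $s(F,0)$ is a multiple of $F$ with a coefficient depending only on $\|F\|$. This motivates the following assumption.

**Assumption 4.1** *For $\varepsilon<\|F\|\le2\varepsilon$ we have $s(F,0)=-h(\|F\|)F$. The infimum $\underline h$ and supremum $\bar h$ of $h$ on $(\varepsilon,2\varepsilon]$ are positive and finite. We write $\kappa=\bar h/\underline h$.*

If $h>0$ and both $1/h(t)$ and $th(t)$ are nondecreasing, then $\kappa\le2$. This covers (3) with $\lambda$ proportional to $\|F\|^\alpha$, $0\le\alpha\le1$. It also covers Algorithm 1, since at $J=0$ that algorithm has $t=r\psi(r)$, $1/h=\psi(r)$ and $th=r$.

Hiding derivatives at the query points is a standard device for lower bounds; see, for example, [17]. We use it to flatten a slow rotation near every iterate.

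**Lemma 4.2** *There is an absolute constant $c_0$ with the following property. For each $a=\sigma+i\tau$ with $0<\sigma\le\tau$, there is a smooth monotone map $G:\mathbb C\to\mathbb C$ with 1-Lipschitz Jacobian such that $G=0$ near the origin and $G(z)=az$ for $|z|\ge c_0\tau^2/\sigma$.*

*Proof* Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Let $M=\max\chi'\ge1$. Fix also a smooth nondecreasing $g_0$ on $[0,\infty)$ that vanishes near $0$, equals $Mt$ on $[1,2]$, and equals $3M$ on $[4,\infty)$.

First let $\tau=1$, and define

$$g(t)=\sigma t\chi(t)+g_0(t)\Big(1-\chi\Big(\frac{\sigma t}{4M^2}\Big)\Big),\qquad G(z)=g(|z|)\frac z{|z|}+i\chi(|z|)z.$$

Then $G=0$ near $0$, and $G(z)=az$ for $|z|\ge8M^2/\sigma$. The function $g$ is nondecreasing. This is clear for $t\le4M^2/\sigma$, and beyond that point $g'\ge\sigma-3\sigma/4$.

In the radial and tangential directions at $|z|=t$, the symmetric part of $G'$ is

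$$\begin{pmatrix}g'(t)&t\chi'(t)/2\\ t\chi'(t)/2&g(t)/t\end{pmatrix}.$$

The off-diagonal entry vanishes outside $[1,2]$. On $[1,2]$ it lies in $[0,M]$, while both diagonal entries are at least $M$. So $G$ is monotone.

The map $G$ is the sum of $a\chi(|z|)z$, which is linear for $|z|\ge2$, and a product whose factors have derivatives up to order two bounded independently of $\sigma$. Hence $\|G''\|\le K$ for an absolute constant $K$.

For general $\tau$, let $G_1$ be the map just constructed for $a/\tau$, and put $G(z)=K\tau^2G_1(z/(K\tau))$. The claim holds with $c_0=8KM^2$. ∎

**Theorem 4.3** *There is an absolute constant $c>0$ with the following property. Suppose $LR^2\ge16\varepsilon$ and Assumption 4.1 holds. Then there are a map $F:\mathbb R^2\to\mathbb R^2$ satisfying Assumption 2.1 and a point $x_0$ with $\operatorname{dist}(x_0,X^*)\le R$ such that (4) gives*

$$\|F(x_k)\|>\varepsilon\quad\text{for all }k\le\frac{c\,LR^2}{\kappa\,\varepsilon}.$$

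*Proof* Rescaling $x$ and $F$ leaves $\kappa$ unchanged, so we may assume $L=\varepsilon=1$ and $R\ge4$. Put $\tau=2/R$ and $A=64+16c_0$. We prove the claim with $c=1/(12A)$.

Let $\phi(u)=u-u|u|/4$ for $|u|\le2$, and $\phi(u)=\operatorname{sign}u$ otherwise. For $t\in(1,2]$, the map $F^t(u,w)=(t\phi(u),0)$ satisfies Assumption 2.1. Its Jacobian is zero for $|u|\ge2$.

*Case 1: $\bar h>4$.* Choose $t$ with $h(t)>4$. On $F^t$, the iteration started at $(2,0)$ alternates between that point and $(2-th(t),0)$. The residual is always $t>1$.

*Case 2: $\underline h<A\tau$.* Use $F^t$ with $t=2$ and $x_0=(R,0)$. The residual equals $2$ for all $k\le(R-2)/(2\bar h)$. Since $\bar h<2A\kappa/R$, this includes all $k\le R^2/(8A\kappa)$.

*Case 3: $A\tau\le\underline h\le\bar h\le4$.* Put $\sigma=A\tau^2/\underline h$ and $a=\sigma+i\tau$. Then

$$4\bar h\tau^2\le\sigma\le\tau. \tag{24}$$

Start from $x_0=2/|a|\le R$, and define

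$$x_{k+1}=(1-h_ka)x_k,\qquad h_k=h(|ax_k|),$$

up to the first index $N$ with $|ax_N|\le1$. By (24), $|h_ka|\le1/2$, and so

$$|\log(1-h_ka)+h_ka|\le|h_ka|^2\le2h_k^2\tau^2\le h_k\sigma/2.$$

Thus step $k$ decreases $\ln|x_k|$ by an amount in $[h_k\sigma/2,\,2h_k\sigma]$. It decreases the argument of $x_k$ by an amount in $[h_k\tau/2,\,2h_k\tau]$. In particular, the recursion is well defined, $N$ is finite, and

$$N\ge\frac{\ln2}{2\bar h\sigma}>\frac{R^2}{12A\kappa}.$$

We claim that $x_0,\dots,x_{N-1}$ are at least $\underline h/8$ apart. Let $j<k<N$ and $T=h_j+\dots+h_{k-1}$, and note that $|x_j|\ge|x_k|\ge1/(2\tau)$. If $T\tau\le1$, the angle between $x_j$ and $x_k$ lies in $[T\tau/2,2]$. Hence

$$|x_j-x_k|\ge\tau^{-1}\sin(T\tau/4)\ge T/8\ge\underline h/8.$$

If $T\tau>1$, then (24) gives

$$|x_j|-|x_k|\ge|x_k|T\sigma/2\ge\sigma/(4\tau^2)\ge\bar h.$$

This proves the claim. Also $|x_k|\ge1/(2\tau)\ge2\bar h$ for $k<N$.

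The closed discs of radius $c_0\tau^2/\sigma<\underline h/16$ about these points are therefore disjoint and miss the origin. With $G$ from Lemma 4.2, define $F(z)=ax_k+G(z-x_k)$ on the disc about $x_k$, and $F(z)=az$ elsewhere. This map is smooth, its Jacobian is positive semidefinite and 1-Lipschitz, and $F(0)=0$. For $k<N$ we have $F(x_k)=ax_k$ and $J(x_k)=0$. So (4) generates exactly these points, and their residuals exceed $1$. ∎

Theorems 3.4(b) and 4.3 show that, for $LR^2\ge16\varepsilon$, the best worst-case complexity among one-point iterations satisfying Assumption 4.1 with $\kappa\le2$ is $\Theta(LR^2/\varepsilon)$.

Case 1 also explains why $L$ must be known. In the original variables it applies when $\bar h\sqrt{L\varepsilon}>4$. So any fixed iteration satisfying Assumption 4.1 cycles on some problem with $L$ large enough.

### 4.2 Corrections without the transposed Jacobian

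If $F$ is an eigenvector of $J$, then products with $J$ and solves with $J+\lambda I$, starting from $F$, produce only multiples of $F$. We consider iterations with this property.

**Assumption 4.4** *There is a function $h_1$, with a finite positive limit as $\mu\downarrow0$, such that $s(F,J)=-h_1(\mu)F$ whenever $J$ is positive semidefinite, $\|F\|=1$ and $JF=\mu F$ with $0<\mu<1$.*

Let $\lambda$ be any positive function of $\|F\|$. The regularized Newton step with $m\ge0$ corrections,

$$s=-\sum_{j=0}^m\lambda^j(J+\lambda I)^{-j-1}F,$$

satisfies Assumption 4.4. Step (3) is the case $m=1$, $\lambda=\|F\|$.

**Theorem 4.5** *Suppose Assumption 4.4 holds. For every $L>0$ there is a smooth map $F:\mathbb R^2\to\mathbb R^2$ with $F(0)=0$ and an everywhere positive definite, $L$-Lipschitz Jacobian, such that (4) has a periodic orbit on which $\|F\|=1$.*

*Proof* Let $N$ be a large integer, and define $\beta$ by $\beta^7=\theta=2\pi/N$. All order symbols refer to $N\to\infty$. Put

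$$h=h_1(\beta^9),\qquad a=\sigma+i\tau=\frac{1-e^{-i\theta}}h,\qquad \rho=\frac1{|a|},\qquad x_k=\rho e^{-ik\theta}.$$

Then $\sigma\asymp\beta^{14}$, $\tau\asymp\beta^7$ and $\rho\asymp\beta^{-7}$. Also $|ax_k|=1$ and $x_{k+1}=x_k-hax_k$. It suffices to construct $F$ with the stated properties and with $F_k=ax_k$ and $J_kF_k=\beta^9F_k$.

Fix a smooth nondecreasing $\varphi$ with $|\varphi|\le1/2$, $\varphi(t)=t/6$ on $[-2,2]$, and $\varphi'=0$ outside $[-4,4]$. Define

$$P(z)=\big(a+\sigma\varphi((|z|-\rho)/\beta^3)\big)z.$$

Then $P(x_k)=ax_k$ and $\|P''\|=O(\sigma\rho\beta^{-6})=O(\beta)$. The skew part of $P'$ is multiplication by $i\tau$. Its symmetric part is the positive definite matrix

$$S=\sigma(1+\varphi)I+\sigma|z|\beta^{-3}\varphi'\,\nu\nu^{\mathrm T},\qquad \nu=z/|z|.$$

Near $x_k$, use the orthonormal coordinates $z=x_k+(u+iw)ax_k$, and consider the rectangle $|u|\le h/4$, $|w|\le\beta^3$. The $N$ rectangles are disjoint and miss the origin. Since $\operatorname{Re}(1/a)=h/2$, on each rectangle the first component of $\nu$ is $O(\beta^7)$ and $\big||z|-\rho\big|\le2\beta^3$. Hence, on the rectangle,

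$$S_{11}\asymp\beta^{14},\qquad S_{22}\asymp\beta^4,\qquad S_{12}=O(\beta^{11}).$$

The first column $(p,q)^{\mathrm T}$ of $P'(x_k)$ therefore satisfies $p=O(\beta^{14})$ and $q=O(\beta^7)$.

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and equals $1$ on $[-\frac12,\frac12]$. We obtain $F$ by adding to $P$, on each rectangle and in its coordinates, the field $\zeta(w/\beta^3)\,(f(u),g(u))^{\mathrm T}$, where

$$f(u)=(\beta^9-p)\,\zeta(4u/h)\int_0^u\zeta\Big(\frac t{2\beta^6}\Big)dt,\qquad g(u)=-qu\,\zeta(u/\beta^6).$$

In these coordinates $F_k=(1,0)^{\mathrm T}$, and the first column of $J_k$ is $(\beta^9,0)^{\mathrm T}$, as required.

For $j=0,1,2$ we have $f^{(j)}=O(\beta^{15-6j})$ and $g^{(j)}=O(\beta^{13-6j})$. Each derivative in $w$ contributes a factor $O(\beta^{-3})$. Thus $\|F''\|=O(\beta)$, which is at most $L$ for large $N$.

It remains to check positive definiteness on the rectangles. For $|u|\le\beta^6$ we have $f'=\beta^9-p$. Elsewhere $g=0$ and $f'\ge-O(\beta^{15})$. Let $\gamma=\zeta(w/\beta^3)$ if $|u|\le\beta^6$, and $\gamma=0$ otherwise. The symmetric part $\hat S$ of $F'$ satisfies

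$$\hat S_{11}\ge c_2(\beta^{14}+\gamma\beta^9),\qquad \hat S_{22}\ge c_2\beta^4,\qquad |\hat S_{12}|\le c_3(\beta^{11}+\gamma\beta^7),$$

with $c_2,c_3>0$ independent of $N$. Since $0\le\gamma\le1$,

$$\det\hat S\ge c_2^2(\beta^{18}+\gamma\beta^{13})-2c_3^2(\beta^{22}+\gamma\beta^{14})>0$$

for large $N$. ∎

In this example $\|J_kF_k\|=\beta^9$, whereas $\|J_k^{\mathrm T}F_k\|\asymp\beta^7$. The rotation is hidden from the first product but is visible in the second.

## 5. Concluding remarks

For solvable monotone equations with a known Lipschitz constant of the Jacobian, a correction that needs no new function value can replace line searches, projections and memory. The correction in (5) gives convergence to a solution, the optimal complexity order among one-point iterations satisfying Assumption 4.1 with bounded $\kappa$, and quadratic convergence under a local error bound at the limit. Repeating the correction in (3) does not ensure convergence.

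Our bounds count evaluations of $F$ and $J$, and they assume that (5) and (10) are solved exactly. The constant $C$ produced by the proof is far too large to predict practical performance, and we have not tested the method numerically. We do not know whether the factor $\kappa$ can be removed from Theorem 4.3, or whether an explicit formula for $\lambda$ gives the same upper bound.

## References

[1] J. Abernethy, K.A. Lai, and A. Wibisono, *Last-iterate convergence rates for min-max optimization*, arXiv:1906.02027, 2019.

[2] W. Azizian, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, *A tight and unified analysis of gradient-based methods for a whole spectrum of games*, arXiv:1906.05945, 2019.

[3] N. Doikov and Yu. Nesterov, *Gradient regularization of Newton method with Bregman distances*, Math. Program. 204 (2024), pp. 1–25.

[4] J.Y. Fan and Y.X. Yuan, *On the quadratic convergence of the Levenberg–Marquardt method without nonsingularity assumption*, Computing 74 (2005), pp. 23–39.

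[5] J.Y. Fan and Y.X. Yuan, *A regularized Newton method for monotone nonlinear equations and its application*, Optim. Methods Softw. (2013), doi:10.1080/10556788.2012.746344.

[6] N. Golowich, S. Pattathil, C. Daskalakis, and A. Ozdaglar, *Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems*, arXiv:2002.00057, 2020.

[7] R. Jiang, A. Kavis, Q. Jin, S. Sanghavi, and A. Mokhtari, *Adaptive and optimal second-order optimistic methods for minimax optimization*, arXiv:2406.02016, 2024.

[8] R. Jiang and T. Yoon, *Anchored extra-proximal methods: Optimal higher-order methods for monotone inclusion problems*, arXiv:2609.30212, 2026.

[9] L. Mescheder, S. Nowozin, and A. Geiger, *The numerics of GANs*, in *Advances in Neural Information Processing Systems 30*, 2017.

[10] K. Mishchenko, *Regularized Newton method with global $O(1/k^2)$ convergence*, SIAM J. Optim. 33 (2023), pp. 1440–1462.

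[11] R.D.C. Monteiro and B.F. Svaiter, *Iteration-complexity of a Newton proximal extragradient method for monotone variational inequalities and inclusion problems*, SIAM J. Optim. 22 (2012), pp. 914–935.

[12] J.J. Moré, *The Levenberg–Marquardt algorithm: Implementation and theory*, in *Numerical Analysis*, Lecture Notes in Mathematics 630, Springer, Berlin, 1978, pp. 105–116.

[13] Yu. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program. 108 (2006), pp. 177–205.

[14] M.V. Solodov and B.F. Svaiter, *A globally convergent inexact Newton method for systems of monotone equations*, in *Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods*, Kluwer, Dordrecht, 1999, pp. 355–369.

[15] J.F. Traub, *Iterative Methods for the Solution of Equations*, Prentice-Hall, Englewood Cliffs, NJ, 1964.

[16] N. Yamashita and M. Fukushima, *On the rate of convergence of the Levenberg–Marquardt method*, Computing Suppl. 15 (2001), pp. 237–249.

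[17] H. Zhang, W. Wu, C. Zhang, C. Fang, H. Li, and Z. Lin, *Matching higher-order oracle complexity for smooth monotone variational inequalities*, arXiv:2609.13462, 2026.

[18] G. Zhou and K.C. Toh, *Superlinear convergence of a Newton-type algorithm for monotone equations*, J. Optim. Theory Appl. 125 (2005), pp. 205–221.
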